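# Multidimensional Signaling with a Resource Constraint and Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add independent Gaussian noise, with standard deviations $\sigma_1$ and $\sigma_2$, to the cognitive and non-cognitive signals of Han and Sam (2024), and let $\sigma_1\to0$. Primitives are smooth, and the first unit of the cognitive signal pays for itself. If $\sigma_1\sqrt{\log(1/\sigma_1)}/\sigma_2^2\to0$, all equilibria converge to their monotone D1 outcome, without any refinement. When that outcome has a kink, it is a locally uniform limit of approximate equilibria if and only if $\sigma_1/\sigma_2\to0$. With a kink and a positive, finite limiting ratio, every type but the lowest underinvests in the non-cognitive signal in any limit of monotone equilibria. If this ratio exceeds an explicit threshold, no monotone equilibrium exists once the noise is small.

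## 1 Introduction

A student who divides her time between coursework and vocational training does not fully control what she learns from either. Employers see the results rather than the division of time. Signaling models usually omit such noise and choose among equilibria by restricting beliefs. One would like to know whether the chosen equilibrium is the one that a little noise would produce.

Han and Sam (2024) study a sender who divides a fixed resource between a cognitive signal, whose cost depends on her type, and a non-cognitive signal, whose cost does not. They impose Criterion D1 and require beliefs to be *reasonable*, meaning that receivers disregard the non-cognitive signal while the constraint is slack. We call the resulting outcome the *benchmark*. In its leading case, low types hold the efficient non-cognitive signal, the path of portfolios has a kink where the constraint starts to bind, and top types may jump to a pool.

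We give each investment a Gaussian return, so that Bayes' rule determines all beliefs. Whether the benchmark comes back depends on the relative precision of the two signals.

If the cognitive noise vanishes fast enough relative to the non-cognitive noise, every equilibrium converges to the benchmark, including its kink, jump and pool (Theorem 1). Both belief restrictions can then be dropped.

If the two noises are comparable, a kinked benchmark fails. Among senders who exhaust their resources, a poor non-cognitive result is evidence of high cognitive investment. A sender can therefore cut both investments without changing what receivers think of her. Just above the kink this is profitable, because her non-cognitive signal is nearly efficient and her cognitive signal is excessive.

Rounding off the kink does not help, since the same deviation appears wherever the non-cognitive distortion begins. In any monotone limit that separates types below a top pool, the distortion must reach the lowest type (Theorem 2). Thus the constraint harms senders for whom it is slack. If the noise ratio is large, there is no such limit, and at large finite ratios monotone equilibria cease to exist (Theorem 3).

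### Related Work

Without noise, D1 selects the outcome of Riley (1979), with a top pool when signals are bounded (Cho and Sobel (1990)). Ramey (1996) treats multiple signals. Noisy signaling goes back to Matthews and Mirman (1983).

The idea of vanishing noise as a refinement is from Carlsson and Dasgupta (1997), the closest earlier work. They consider one signal and a receiver with two actions, and show that noise-proof equilibria satisfy the never-a-weak-best-reply criterion. Si and Zhou (2026) study small-noise limits of threshold equilibria. Bilancini and Boncinelli (2014) show that small noise can force pooling at the minimum signal, which our Assumption 3 prevents. We know of no earlier proof that all noisy equilibria converge to the D1 outcome with a continuum of types and competitive wages, even for one signal.

Hertzendorf (1993) combines an observed price with noisy advertising. In multisender cheap talk, Meyer, Moreno de Barreda and Nafziger (2019) show that the robustness of full revelation depends on the shape of the feasible set. Neither paper has our dependence on relative precision or the spread of a distortion to unconstrained types.

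## 2 The Model

A sender's type $t\in T=[\underline t,\overline t]$ has an atomless distribution $G$ with full support. She chooses a portfolio $m$ in
$$\mathcal C=\{m\in\mathbb R^2_+:m_1+m_2\le M\}$$
at cost $c(m_1,t)+h(m_2)$. Her realized skills are $y_i=m_i+\sigma_i\epsilon_i$, where the $\epsilon_i$ are independent standard normal variables. Receivers observe $y$, value her at $\alpha y_2+f(y_1,t)$, and pay her expected value. Zero noise gives the model of Han and Sam.

Write $g(m_2)=\alpha m_2-h(m_2)$ and $p=c_m-f_m$, where the subscript $m$ denotes the derivative in the first argument. The following assumptions hold throughout.

**Assumption 1.** $c$, $h$ and $f$ are $C^2$ on neighborhoods of $[0,M]\times T$, $[0,M]$ and $\mathbb R\times T$, respectively. Also $c_{mt}<0$, $f_m\ge0$, $f_t>0$, and $f$ and $f_m$ are bounded.

**Assumption 2.** $p_m>0$ on $[0,M]\times T$, $h''>0$, and $g$ is maximized at some $m_2^\circ\in(0,M)$.

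**Assumption 3.** $f_m(0,s)>c_m(0,t)$ for all $s,t\in T$.

The first two are smooth versions of Han and Sam's assumptions. The third says that the first unit of the cognitive signal pays for itself under any belief.

Let $b(a)=\min\{m_2^\circ,M-a\}$ be the efficient non-cognitive signal given $m_1=a$, and let $\mathcal E=\{(a,b(a)):0\le a\le M\}$. Define
$$V(m,t)=f(m_1,t)-c(m_1,t)+g(m_2),\qquad S(a,t)=V((a,b(a)),t).$$
Both are strictly concave in the signals, and $S_a=-p-g'(b(a))$. Let $a_0>0$ maximize $S(\cdot,\underline t)$ on $[0,M]$.

A *strategy* is a distribution $\pi$ on $T\times\mathcal C$ with marginal $G$. It determines $\omega(y)=\mathbb E_\pi[f(y_1,t)\mid y]$ and the payoff
$$u(m,t)=W(m)+g(m_2)-c(m_1,t),\qquad W(m)=\mathbb E\,\omega(m_1+\sigma_1\epsilon_1,m_2+\sigma_2\epsilon_2).$$
We allow $\sigma_2=\infty$, meaning that $\omega$ conditions on $y_1$ alone.

**Definition 1.** The *regret* of $\pi$ is the largest value of $\max_{z\in\mathcal C}u(z,t)-u(m,t)$ over $(t,m)\in\operatorname{supp}\pi$. An *equilibrium* is a strategy with zero regret.

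Write $m\preceq m'$ if $0\le m_2-m_2'\le m_1'-m_1$. This is Han and Sam's order: the cognitive signal and the total rise, and the non-cognitive signal falls.

**Definition 2.** A strategy is *monotone* if $t<t'$ implies $m\preceq m'$ on its support. A $\preceq$-monotone rule $m:T\to\mathcal C$ is *regular*, with threshold $\hat t\in T$, if it is continuous with $m_1$ strictly increasing on $[\underline t,\hat t)$ and equals $(M,0)$ on $(\hat t,\overline t]$.

Fix a sequence of noise levels with
$$\sigma_{1n}\to0,\qquad r_n=\sigma_{1n}/\sigma_{2n}\to r\in[0,\infty].$$
We often omit the index $n$.

**Definition 3.** Strategies $\pi_n$ *converge* to a regular rule $m(\cdot)$ if $m^n\to m(t)$ whenever $(t_n,m^n)\in\operatorname{supp}\pi_n$ and $t_n\to t\ne\hat t$. The rule is *robust* if it is the limit of strategies whose regret tends to zero.

Convergence is thus locally uniform away from the threshold. Below, $C$ denotes positive constants independent of $n$. Lemma 1 is proved in the text and the remaining results in the appendix.

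## 3 Limit beliefs

We first record some properties that hold at a fixed noise level.

**Lemma 1.** *The game has an equilibrium, and so does the game in which senders are confined to $\mathcal E$. In any equilibrium of either game:*

(a) *$m_1$ is non-decreasing in type, and $\partial_1\omega\ge\min_t f_m(y_1,t)\ge0$.*

(b) *If the equilibrium is monotone, then $-r_n^2\,\partial_1\omega\le\partial_2\omega\le0$.*

(c) *A confined equilibrium is monotone. If $r_n\le1$, its regret in the unconfined game is at most $Cr_n^2$.*

**Proof.** Strategies form a convex, weakly compact set, and $u$ is jointly continuous in $(m,t,\pi)$. The Fan–Glicksberg theorem gives existence, as in Mas-Colell (1984).

Single crossing makes $m_1$ non-decreasing. Differentiating Bayes' formula gives
$$\partial_1\omega=\mathbb E[f_m\mid y]+\sigma_1^{-2}\operatorname{Cov}(f,m_1\mid y),\qquad \partial_2\omega=\sigma_2^{-2}\operatorname{Cov}(f,m_2\mid y).$$
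Any variable that is non-decreasing in type has nonnegative covariance with $f$. Applying this to $m_1$, $-m_2$ and $m_1+m_2$ proves (a) and (b).

On $\mathcal E$, the order $\preceq$ is the order of $m_1$, so confined equilibria are monotone. Given $m\in\mathcal C$, move by $(M-m_1)(r_n^2,1)$ and then vertically down to $\mathcal E$. By (b), neither move lowers $W$. The rest of the payoff falls by at most $Cr_n^2$. ∎

Now take any strategies $\pi_n$. The functions $U_n=\max_z u_n(z,\cdot)$ are bounded and uniformly Lipschitz. Along a subsequence, therefore, $U_n\to U$ uniformly, $\pi_n\to\pi$ weakly, and $\operatorname{supp}\pi_n\to\Gamma$ in the Hausdorff metric. We always work along such a subsequence.

Put $\kappa=r^2/(1+r^2)\in[0,1]$ and
$$\|v\|^2=(1-\kappa)v_1^2+\kappa v_2^2.$$
Let $\delta(z)=\min\{\|m-z\|:(t,m)\in\operatorname{supp}\pi\}$ and
$$N(z)=\{t:\ (t,m)\in\Gamma\text{ for some }m\text{ with }\|m-z\|\le\delta(z)\}.$$
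In the limit, receivers attribute a portfolio $z$ to types in $N(z)$. When $r=0$, this set ignores the non-cognitive signal, much as reasonable beliefs do.

**Lemma 2.** (a) *If $z^n\to z$ in $\mathcal C$, every limit point of $W_n(z^n)$ lies between $f(z_1,\min N(z))$ and $f(z_1,\max N(z))$.*

*If regret tends to zero, then also:*

(b) *$m_1$ is non-decreasing in type on $\Gamma$. If $x(t)$ is any selection of $m_1$ from $\Gamma$, then $U'(t)=-c_t(x(t),t)$ almost everywhere.*

(c) *$\int_{\{m_1\in B\}}[U(t)-V(m,t)]\,d\pi=0$ for every Borel set $B$.*

When regret vanishes, we use four consequences. Part (a) gives
$$U(t)\ge f(z_1,\min N(z))+g(z_2)-c(z_1,t)\quad\text{for all }z,t,\tag{1}$$
$$U(t)=V(z,t)\quad\text{if }(t,z)\in\Gamma\text{ and }N(z)=\{t\}.\tag{2}$$
In particular, $U(\underline t)\ge S(a_0,\underline t)$. If $I=x^{-1}(a)$ is a nondegenerate interval, parts (b) and (c) give
$$U(t)+c(a,t)=\mathbb E_\pi[f(a,s)+g(m_2)\mid s\in I]\quad\text{for }t\in\operatorname{cl}I.\tag{3}$$
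Finally, suppose that $U(t)=V(m(t),t)$ along a continuous monotone selection from $\Gamma$. Part (b) and the chain rule give, as Stieltjes measures,
$$f_t\,dt=p\,dm_1-g'(m_2)\,dm_2.\tag{4}$$

The next result takes the place of Criterion D1. One of its cases uses the rate condition
$$\sigma_1\sqrt{\log(1/\sigma_1)}\,/\,\sigma_2^2\to0,\tag{R}$$
which implies $r=0$ and holds whenever $\sigma_2$ is bounded away from zero.

**Proposition 1.** *Suppose that one of the following holds:*

(i) *the $\pi_n$ are equilibria and (R) holds;*

(ii) *the $\pi_n$ are monotone equilibria and $r<\infty$;*

(iii) *the $\pi_n$ are confined equilibria and $r=0$.*

*Then $x$ is not constant at a level below $M$ on any nondegenerate interval.*

The idea is that types in a would-be pool have different marginal costs, so their cognitive signals differ by much more than $\sigma_1^2$. Gaussian tails then lead receivers to attribute any upward deviation to the top of the pool or above.

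## 4 Robustness of the Monotone D1 Equilibrium

### 4.1 Description of the Benchmark

If $a_0=M$, all types choose $(M,0)$, and we put $t^+=t_h=\underline t$ and $\xi(\underline t)=M$. Otherwise let $\mu$ be the unique solution of
$$f_t(a,\mu)\,\mu'=-S_a(a,\mu),\qquad\mu(a_0)=\underline t.\tag{5}$$
The Lipschitz function $F(a)=-S_a(a,\mu(a))$ vanishes at $a_0$ and satisfies $F'\ge p_m+(p_t/f_t)F$ almost everywhere. An integrating factor gives
$$S_a(a,\mu(a))<0\quad\text{for }a>a_0.\tag{6}$$
Hence $\mu$ is strictly increasing. Follow it until $a=M$ or $\mu=\overline t$, and let $\xi$ be its inverse, defined on $[\underline t,t^+]$.

The gain from joining a top pool that starts at $t$ is
$$\Delta(t)=\mathbb E[f(M,s)\mid s\ge t]+g(0)-c(M,t)-S(\xi(t),t).$$
It is continuous and strictly increasing, because the last two terms have derivative $c_t(\xi(t),t)-c_t(M,t)\ge0$. Also $\Delta(t^+)>0$ if $t^+<\overline t$. So exactly one $t_h\in[\underline t,t^+]$ satisfies
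$$\Delta(t_h)\le0\ \text{ unless }t_h=\underline t,\qquad\Delta(t_h)\ge0\ \text{ unless }t_h=\overline t.\tag{7}$$
If $t^+=\overline t$, then (6) and concavity give $\Delta(\overline t)\le0$, so $t_h=\overline t$.

The *benchmark* $m^*$ is the regular rule with threshold $t_h$ that equals $(\xi(t),b(\xi(t)))$ below $t_h$. This is Han and Sam's outcome. It *has a kink* if $t_\ell=\mu(M-m_2^\circ)$ is defined and $\underline t<t_\ell<t_h$.

Han and Sam also describe $m_1^*$ as kinked at $t_\ell$. Since $g'(m_2^\circ)=0$, it is in fact differentiable there. The kink is in $m_2^*$, and hence in the path of portfolios.

### 4.2 Characterization of the Limits

#### 4.2.1 Limits with a vanishing noise ratio

**Theorem 1.** (a) *Under (R), every sequence of equilibria converges to the benchmark.*

(b) *If $r=0$, the benchmark is robust, and every robust regular rule agrees with it away from $t_h$. Every sequence of monotone equilibria converges to it.*

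With $\sigma_2=\infty$, the game reduces to a one-signal Spence model with a cap. Part (a) then says that vanishing Gaussian noise selects its D1 outcome.

If the constraint never binds, the benchmark survives at every noise ratio.

**Corollary 1.** *Suppose that $t_h=\overline t$ and $\xi(\overline t)+m_2^\circ<M$. For every $r\in[0,\infty]$ there are monotone equilibria, for all large $n$, that converge to the benchmark.*

#### 4.2.2 Limits with a positive noise ratio

Define
$$r^*=\sqrt{h''(m_2^\circ)\,/\,p_m(a_0,\underline t)}.$$
The inequality $r_n\le r^*$ reads $\sigma_1^2p_m\le\sigma_2^2h''$. It compares the two investments by variance times curvature, the form of the risk premium in Pratt (1964).

**Theorem 2.** *Suppose that the benchmark has a kink and $0<r\le\infty$. Any robust regular rule $m(\cdot)$ has $\hat t>\underline t$ and satisfies:*

(a) *$m_2(t)<m_2^\circ$ for every $t>\underline t$.*

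(b) *$r\le r^*$.*

(c) *At almost every $m_1$ on the separating path where the constraint is slack,*
$$g'(m_2)=-r^2\,p(m_1,t)\,\frac{dm_2}{dm_1}.$$

(d) *$V(m(t),t)<V(m^*(t),t)$ whenever $\underline t<t<\min\{\hat t,t_\ell\}$.*

The benchmark violates (a). Together with Theorem 1, this gives an exact criterion.

**Corollary 2.** *A benchmark with a kink is robust if and only if $r=0$. In particular, no sequence of equilibria converges to it when $r>0$.*

For monotone equilibria, regularity of the limit need not be assumed.

**Theorem 3.** *Suppose that the benchmark has a kink and $0<r<\infty$. Every sequence of monotone equilibria has a subsequence that converges to a regular rule satisfying (a)–(d) of Theorem 2. Hence monotone equilibria cannot approach the benchmark even in distribution. If $r>r^*$, no monotone equilibrium exists for large $n$.*

The bound in Theorem 2(b) cannot be lowered.

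**Proposition 2.** *Suppose that at $M=\overline M$ the assumptions hold, $t_h=\overline t$, and $\xi(\overline t)+m_2^\circ=\overline M$. Let $0<r<r^*$. For every $M<\overline M$ close enough to $\overline M$, the benchmark has a kink and a robust, fully separating regular rule exists.*

## 5 Conclusion

When the cognitive signal is precise enough relative to the non-cognitive one, Han and Sam's outcome follows from Bayes' rule alone. When the two are comparably precise and the outcome has a kink, the constraint makes the non-cognitive signal informative. Any robust regular rule then distorts that signal for all types but the lowest.

Three matters remain open. We do not know whether all equilibria converge when $r=0$ but (R) fails. With a kink, our existence results for monotone strategies concern vanishing regret, and we have not shown that exact monotone equilibria exist for $r\le r^*$. Finally, for $r>0$, non-monotone equilibria might still approach a kinked benchmark in distribution, with a vanishing mass of senders staying away from it.

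## Proof of Lemma 2

(a) Fix $\epsilon$ and let $\bar\sigma^{-2}=\sigma_1^{-2}+\sigma_2^{-2}$. At the observation $y_i=z_i^n+\sigma_i\epsilon_i$, the likelihood of $m$ is proportional to $\exp(-Q_n(m)/2\bar\sigma^2)$, where $Q_n(m)\to\|m-z\|^2$ uniformly on $\mathcal C$.

For $\eta>0$, the open set $\{\|m-z\|<\delta(z)+\eta\}$ has $\pi_n$-measure bounded away from zero for large $n$. Since $\bar\sigma\to0$, the posterior probability of $\{\|m-z\|\ge\delta(z)+2\eta\}$ vanishes. Every weak limit of the posteriors over types is therefore carried by $N(z)$. Integrate over $\epsilon$, using Fatou's lemma and the boundedness of $f$.

(b) For $(t,m)\in\Gamma$ and any type $s$,
$$U(s)\ge U(t)+c(m_1,t)-c(m_1,s).$$
Adding two such inequalities gives monotonicity. Letting $s\to t$ gives the derivative.

(c) For continuous, compactly supported $\chi$, Bayes' rule gives $\mathbb E_{\pi_n}[\chi(y_1)(\omega(y)-f(y_1,t))]=0$. Replacing $y_1$ by $m_1$ in $\chi$ and $f$ changes this by $o(1)$. Thus $\int\chi(m_1)(u_n-V)\,d\pi_n\to0$, and so $\int\chi(m_1)(U-V)\,d\pi=0$. ∎

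## Proof of Proposition 1

We begin with a lower bound on the distance between the signals of different types.

**Lemma 3.** *Fix $\eta>0$. In each case of Proposition 1, let $(t,m),(t',m')\in\operatorname{supp}\pi_n$ satisfy $t'\ge t+\eta$ and $0<m_1\le M-\eta$. Uniformly over such pairs:*

(a) *$(m_1'-m_1)/\sigma_1^2\to\infty$.*

(b) *In case (i), $r_n^2/(m_1'-m_1)\to0$ if $m_1+m_2<M$.*

**Proof.** In cases (i) and (ii), let $v=(1,-m_2/(M-m_1))$. Then $m+\lambda v\in\mathcal C$ for $-m_1\le\lambda\le\eta$.

In case (iii), let $v=(1,-1)$ if $m_1>M-m_2^\circ$, and $v=(1,0)$ otherwise. Small backward steps remain in $\mathcal E$. If a forward step leaves $\mathcal E$, moving down to $\mathcal E$ loses at most $C\lambda^2$, because $\partial_2W\le0$ and $g'(m_2^\circ)=0$.

In every case, then, $u(m+\lambda v,t)$ has zero derivative at $\lambda=0$. Put $\varphi(\lambda)=W(m+\lambda v)$, so that $|\varphi'(0)|\le C$. We claim that, for $\Lambda$ large,
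$$|\varphi''|\le\Lambda\text{ on }[0,1/\Lambda]\quad\Longrightarrow\quad m_1'-m_1\ge1/(C\Lambda).\tag{A1}$$
By single crossing, $u(m+\lambda v,t')$ has derivative at least some constant $\gamma\in(0,1)$ at zero. The step $\lambda=\gamma/(2\Lambda)$ therefore raises the payoff of $t'$ by at least $\gamma\lambda-\Lambda\lambda^2=\gamma^2/(4\Lambda)$, including any correction in case (iii). The optimality of $m'$ for $t'$ and of $m$ for $t$ gives
$$\frac{\gamma^2}{4\Lambda}\le[u(m',t')-u(m,t')]-[u(m',t)-u(m,t)]\le C(m_1'-m_1).$$
This proves (A1).

(a) Differentiating the Gaussian density gives $|\partial_1^j\partial_2^kW|\le C\sigma_1^{-j}\sigma_2^{-k}$ for $j+k\le3$. Since $r_n$ is bounded, $|\varphi'''|\le C\sigma_1^{-3}$. By Lemma 1, $\varphi'+\beta\ge0$ on $\mathbb R$, where $\beta=C/\sigma_2$ in case (i) and $\beta=0$ otherwise.

A nonnegative function $\psi$ on $\mathbb R$ satisfies $\psi'(0)^2\le2\psi(0)\sup|\psi''|$ by Taylor's formula (Glaeser's inequality). Taking $\psi=\varphi'+\beta$ gives $\varphi''(0)^2\le C(1+\beta)\sigma_1^{-3}$. So (A1) applies with $\Lambda$ a large multiple of $(1+\beta)^{1/2}\sigma_1^{-3/2}$. Since $\sigma_1\beta\to0$, we have $\sigma_1^2\Lambda\to0$.

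(b) Slackness gives $\partial_1W(m)=c_m(m_1,t)\le C$. Split the noise into two independent halves to write
$$\partial_1W(z)=\mathbb E\,q\big(z_1+\sigma_1\epsilon_1/\sqrt2,\ z_2+\sigma_2\epsilon_2/\sqrt2\big),\qquad0\le q\le C/\sigma_1.$$
Let $K=\sqrt{2\log(1/\sigma_1)}$. Separating the events $|\epsilon_i|\le K$ and $|\epsilon_i|>K$ gives
$$|\partial_i\partial_1W|=\frac{\sqrt2}{\sigma_i}\,|\mathbb E[q\epsilon_i]|\le\frac{CK}{\sigma_1}(1+\partial_1W).$$
By Gronwall's inequality, $\partial_1W(m+\lambda v)\le C$ for $0\le\lambda\le\sigma_1/K$. Also $|\partial_2^2W|\le C/\sigma_2^2\le C/\sigma_1$ by (R). So (A1) applies with $\Lambda$ a large multiple of $K/\sigma_1$, and $r_n^2\Lambda\to0$ by (R). ∎

**Proof of Proposition 1.** Suppose that $x^{-1}(a)$ has endpoints $t_1<t_2$ and that $a<M$.

*Step 1: zero cognitive signals.* By Lemma 1(a) and Assumption 3, for large $n$ the only portfolio with $m_1=0$ that can be used is $(0,M)$. Let $t_0^n$ be the highest type using it, or $\underline t$ if none does. Pass to a subsequence with $t_0^n\to t_0\le t_2$.

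Suppose that $t_0=t_2$. All types below $t_0^n$ choose the same portfolio, so $\omega(y)\ge\mathbb E[f(y_1,s)\mid s<t_0^n]$ for every $y$. Deviating to $(0,m_2^\circ)$ then contradicts (3), since $g(m_2^\circ)>g(M)$. Hence $t_0<t_2$.

*Step 2: a comparison group.* Put $s_j=t_2-j\eta$, with $\eta$ so small that $s_6>\max\{t_0,t_1\}$ and $a<M-\eta$. Let
$$L=[\underline t,s_6],\qquad J=[s_4,s_3],\qquad J'=[s_2,s_1].$$
Let $m$ be used by a type in $L$ and $m'$ by a type in $J\cup J'$, and put $D=m'-m$. Lemma 3(a) applied at type $s_5$, together with Lemma 1(a), gives $D_1/\sigma_1^2\to\infty$ uniformly.

In case (i), we choose $J_n\in\{J,J'\}$ so that $r_n^2|D_2|=o(D_1)$ uniformly when $m'$ is used in $J_n$.

- If some type in $J$ uses a slack portfolio, take $J_n=J'$ and apply Lemma 3(b) at that type.
- Otherwise take $J_n=J$. Then either $m$ is slack and Lemma 3(b) applies, or both portfolios exhaust the resource and $|D_2|=D_1$.

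In this case put $\zeta=b(a)$. In cases (ii) and (iii), take $J_n=J$. Monotonicity gives all types in $(t_1,t_2)$ a common limit portfolio, which we call $(a,\zeta)$.

*Step 3: the deviation.* Fix $0<\lambda<M-a$, and let $z=(a+\lambda,\min\{\zeta,M-a-\lambda\})$. At the observation $y_i=z_i+\sigma_i\epsilon_i$, the log-likelihood ratio of $m'$ to $m$ is
$$\frac{D_1(z_1-\bar m_1+\sigma_1\epsilon_1)}{\sigma_1^2}+\frac{D_2(z_2-\bar m_2)}{\sigma_2^2}+\frac{D_2\epsilon_2}{\sigma_2},\qquad\bar m=\frac{m+m'}2.$$
Fix $\epsilon$ and let $m'$ be used in $J_n$. The first term is at least $(\lambda-o(1))D_1/\sigma_1^2$. The other two are at least $-o(D_1/\sigma_1^2)$. In case (i), this follows from Step 2 and $1/\sigma_2\le1+1/\sigma_2^2$. In the other cases, it follows from $-D_1\le D_2\le0$ and $z_2-\bar m_2\le o(1)$.

The ratio thus tends to infinity uniformly. Since $G(J_n)$ is bounded away from zero, the posterior probability of $L$ vanishes, and $\liminf W_n(z)\ge f(z_1,s_6)$. Letting $\eta,\lambda\to0$ gives
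$$U(t_2)+c(a,t_2)\ge f(a,t_2)+g(\zeta).$$
This contradicts (3), because $f_t>0$ and $g(m_2)\le g(\zeta)$ almost surely in the pool. ∎

## Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $r=0$. Consider a sequence covered by Proposition 1, or one with vanishing regret that converges to a regular rule. In each case regret vanishes, by Lemma 1(c) for confined equilibria. There is also a type $\hat t$ such that $x$ is strictly increasing below $\hat t$ and equals $M$ above it. It suffices to identify $\Gamma$ with the benchmark away from $t_h$, since the subsequence was arbitrary. Robustness then follows from case (iii).

Let $\underline t<t<\hat t$. Both $x(t-)$ and $x(t+)$ are cognitive signals in $\operatorname{supp}\pi$, and $\|v\|=|v_1|$. So $N(z)=\{t\}$ whenever $z_1\in[x(t-),x(t+)]$. By (1), $U(t)\ge S(\cdot,t)$ on this interval. By (2), $U(t)\le S(\cdot,t)$ at both endpoints. Strict concavity forces $x(t-)=x(t+)$. By (2) again, the only portfolio of $t$ in $\Gamma$ is $(x(t),b(x(t)))$, and $U(t)=S(x(t),t)$.

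If $\hat t>\underline t$, the bound $U(\underline t)\ge S(a_0,\underline t)$ now gives $x(\underline t+)=a_0$. By (4), the inverse of $x$ solves (5). Thus $\hat t\le t^+$ and $x=\xi$ on $(\underline t,\hat t)$. Any $(\underline t,z)\in\Gamma$ has $z_1\le a_0$, so $N(z)=\{\underline t\}$, and (2) gives $z=m^*(\underline t)$.

If $\hat t<\overline t$, then (3) gives $\Delta(\hat t)=U(\hat t)-S(\xi(\hat t),\hat t)$. This is zero if $\hat t>\underline t$ and nonnegative if $\hat t=\underline t$, so $\hat t=t_h$ by (7). If $\hat t=\overline t$, then $t^+=\overline t=t_h$. ∎

**Proof of Corollary 1.** Take equilibria for the noise levels $(\sigma_{1n},\infty)$. They satisfy $m_2=b(m_1)$ and converge by Theorem 1(a). Any $(\overline t,z)\in\Gamma$ has $z_1\ge\xi(\overline t)$ and $S(z_1,\overline t)\ge U(\overline t)=S(\xi(\overline t),\overline t)$. So $z_1=\xi(\overline t)$ by (6).

For large $n$, therefore, all types choose $m_2^\circ$. Then $y_2$ is uninformative for every $\sigma_2$, and these monotone strategies remain equilibria. ∎

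## Proof of Theorem 2

Here $\Gamma$ is the graph of $m(\cdot)$ away from $\hat t$. If $\hat t=\underline t$, then (1) and (3) give $\Delta(\underline t)\ge0$, contrary to $t_h>\underline t$. So $\hat t>\underline t$. Lemma 2(c) and continuity give $U(t)=V(m(t),t)$ for $t<\hat t$. By (1), $m(\underline t)=(a_0,m_2^\circ)$.

Let $\tau$ be the inverse of $m_1$, defined on $[a_0,\hat a)$ with $\hat a=m_1(\hat t-)$. Put
$$d(a)=m_2^\circ-m_2(\tau(a)),\qquad P(a)=p(a,\tau(a)),\qquad H(d)=g'(m_2^\circ-d).$$
The distortion $d$ is non-decreasing and 1-Lipschitz, with $d(a_0)=0$. By (4), $\tau$ is Lipschitz and
$$f_t\,\tau'=P+H(d)\,d'\quad\text{a.e.}\tag{A2}$$

We claim that
$$\kappa P\,d'\le(1-\kappa)H(d)\quad\text{a.e.}\tag{A3}$$
Take an interior point $a$ where $q=d'(a)$ exists, and let $t=\tau(a)$. The claim is trivial if $q=0$, so let $q>0$. The vector $v=(\kappa q,1-\kappa)$ is orthogonal to the tangent $(1,-q)$ in the bilinear form of $\|\cdot\|$. The portfolio $z=m(t)-\lambda v$ is feasible for small $\lambda>0$.

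Suppose that $s=\tau(a')<t$ lies in $N(z)$. Then $\|m(s)-z\|\le\|m(t)-z\|$, and hence
$$\|m(s)-m(t)\|^2\le2\lambda\,|\langle m(s)-m(t),v\rangle|.$$
The left side is at least $(a-a')^2/C$, because $d$ is non-decreasing and $q>0$. The inner product is $O(a-a')$, and it is $o(a-a')$ as $a'\to a$. Therefore $a-a'=o(\lambda)$, and $\min N(z)\ge t-o(\lambda)$. By (1), $V(m(t),t)\ge V(z,t)-o(\lambda)$. Dividing by $\lambda$ proves (A3).

*Part (a).* Suppose that $a_1=\sup\{a:d(a)=0\}$ exceeds $a_0$. Feasibility gives $a_1\le M-m_2^\circ$, and (A2) gives $\tau=\mu$ below $a_1$.

If $a_1=\hat a$, then $\hat t\le t_\ell<t_h$, while (3) gives $\Delta(\hat t)=0$. This contradicts (7). If $a_1<\hat a$, then $P(a_1)>0$ by (6), so (A3) gives $d'\le Cd$ near $a_1$. By Gronwall's inequality, $d$ vanishes beyond $a_1$, again a contradiction. Thus $d>0$ on $(a_0,\hat a)$, and monotonicity gives (a).

*Part (b).* Put $\nu=a-a_0$. Both $P$ and $H(d)$ are $O(\nu)$, so (A2) gives $\tau-\underline t=O(\nu^2)$. As $\nu\to0$, therefore,
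$$P=(p_m(a_0,\underline t)+o(1))\,\nu,\qquad H(d)=(h''(m_2^\circ)+o(1))\,d.$$
If $r>r^*$, then (A3) gives $d'\le\gamma d/\nu$ near $a_0$ for some $\gamma\in(0,1)$. So $d/\nu^\gamma$ is non-increasing there. It also tends to zero as $\nu\to0$, because $d\le\nu$. Hence $d=0$ near $a_0$, contradicting (a).

*Part (c).* By (b), $\kappa<1$, so the lower bound on $\|m(s)-m(t)\|^2$ holds even when $q=0$. Where the constraint is slack, the deviation $m(t)+\lambda v$ is feasible and gives the reverse of (A3).

*Part (d).* Let $\Phi(t)=U(t)-S(\xi(t),t)$, so that $\Phi(\underline t)=0$. Suppose that $\Phi(t)\ge0$ at some $t$ in the stated range. Then $S(m_1(t),t)\ge S(\xi(t),t)$, so (6) gives $m_1(t)\le\xi(t)<M-m_2^\circ$. By (a), $V(m(t),t)<S(m_1(t),t)$, so in fact $m_1(t)<\xi(t)$. Lemma 2(b) then gives $\Phi'(t)<0$. Thus $\Phi'<0$ wherever $\Phi\ge0$, which forces $\Phi<0$ throughout the range. ∎

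## Proof of Theorem 3

The set $\Gamma$ is monotone; take any selection $m(t)$ from it. By Proposition 1(ii), $m_1$ is strictly increasing below some $\hat t$, and $m=(M,0)$ above it.

Let $\underline t<t<\hat t$. The points $(t,m(t\pm))$ lie in $\operatorname{supp}\pi$, so $N(m(t\pm))=\{t\}$ and $U(t)=V(m(t\pm),t)$. Let $z$ be the midpoint of $m(t-)$ and $m(t+)$. Since $\kappa<1$, monotonicity puts every portfolio of a lower type strictly farther from $z$ than $m(t-)$. So (1) gives $U(t)\ge V(z,t)$. Strict concavity forces $m(t-)=m(t+)$, and $t$ has only one portfolio in $\Gamma$.

If $\hat t>\underline t$ and $(\underline t,z)\in\Gamma$, then $z\preceq m(\underline t+)$, so $N(z)=\{\underline t\}$. By (1) and (2), $z$ is the unique maximizer of $V(\cdot,\underline t)$.

The subsequence therefore converges to a regular rule, and Theorem 2 applies. Its part (a) rules out convergence to the benchmark in distribution. When $r>r^*$, its part (b) rules out monotone equilibria for infinitely many $n$. ∎

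## Proof of Proposition 2

Let $\mu$ solve (5) at $\overline M$, and put $\bar a=\overline M-m_2^\circ$ and $\nu=a-a_0$. Lowering $M$ raises the right side of (5), so the solution still reaches $\overline t$ by $\bar a$. For $M$ slightly below $\overline M$, therefore, $t_h=\overline t$ and $t_\ell\in(\underline t,\overline t)$. Below, constants are independent of a small parameter $\theta>0$.

*Construction.* Let $\mathcal T$ be the set of continuous $\tau$ on $[a_0,\bar a]$ with $0\le\tau-\mu\le\eta\nu^2$. Fix $\eta$ small. By (6), $P=p(a,\tau(a))$ satisfies $P\ge\nu/C$ and $P=(p_m(a_0,\underline t)+o(1))\nu$, uniformly on $\mathcal T$.

Given $\tau\in\mathcal T$, solve
$$r^2P\,d'=H(d),\qquad d(\bar a)=\theta,$$
backward on $(a_0,\bar a]$. The solution is positive and increasing. Since $r<r^*$, for small $\theta$ we have $d'\ge d/\nu$ on a fixed neighborhood of $a_0$. So $d/\nu$ is non-decreasing there. It follows that $d\le C\theta\nu$ and $d'\le C\theta$ everywhere.

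Next solve $f_t(a,\tilde\tau)\tilde\tau'=p(a,\tilde\tau)+H(d)d'$ with $\tilde\tau(a_0)=\underline t$. The last term lies in $[0,C\theta^2\nu]$. Comparison with (5) and Gronwall's inequality give $0\le\tilde\tau-\mu\le C\theta^2\nu^2$. For small $\theta$, the map $\tau\mapsto\tilde\tau$ sends $\mathcal T$ into a uniformly Lipschitz subset of itself. It is continuous by dominated convergence, so Schauder's theorem gives a fixed point.

This $\tau$ is strictly increasing and reaches $\overline t$ at some $\hat a\le\bar a$. The rule $m(\tau(a))=(a,m_2^\circ-d(a))$ is regular and fully separating. It uses at most $\overline M-d(\hat a)$, so it is feasible for $M$ near $\overline M$. By (A2), $\hat U(t)=V(m(t),t)$ satisfies $\hat U'=-c_t(m_1(t),t)$.

*Regret.* Let every $\pi_n$ be this rule, so that $N(z)$ is the set of types nearest to $z$. By Lemma 2(a) and compactness, it suffices to show that no type $t$ gains from choosing $z$ and being taken for some $s\in N(z)$. That gain is
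$$[V(z,s)-\hat U(s)]+\int_s^t[c_t(m_1(t'),t')-c_t(z_1,t')]\,dt'.\tag{A4}$$
Put $w=z-m(s)$. The nearest-point conditions are:

- $w_1=r^2d'w_2$ if $s$ is interior;
- $w_1\ge r^2d'w_2$ if $s=\overline t$;
- $w_1\le C\theta|w_2|$ if $s=\underline t$.

The gradient of $V(\cdot,s)$ at $m(s)$ is $-P(1,-r^2d')$ for $s>\underline t$, and zero for $s=\underline t$. Its product with $w$ is thus nonpositive. By Assumption 2, the first term of (A4) is at most $-|w|^2/C$.

By single crossing, the integral is nonpositive unless $w_1(t-s)>0$. In that case the conditions above give $|w_1|\le C\theta|w_2|$. Since $\tau$ is Lipschitz, the integral is then at most $Cw_1^2\le C\theta^2|w|^2$. So (A4) is nonpositive for small $\theta$. ∎
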